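# Sharp Limits of Topological Summaries for Statistical Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent Betti numbers have the same thermodynamic limits under two densities $f$ and $g$ whenever $f(X)$ and $g(Y)$ have the same law, where $X\sim f$ and $Y\sim g$. We ask when this condition actually prevents inference. For bounded planar densities with finite Fisher information we prove a dichotomy. If the condition holds, the laws of any finite vector of persistent Betti numbers, at arbitrary radii, merge in total variation. If it fails, a single Betti number separates the densities. For Euler characteristics and subcritical Betti numbers, the dichotomy holds in dimensions $d\le3$ and fails in every dimension $d\ge4$. We find the exact criterion for regular densities when $4\le d\le7$, and for Gaussian densities in all dimensions. We also show that one limiting Betti curve determines the law of $f(X)$, for any density $f$.

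## 1. Introduction

Let $\mathbb X_n=\{X_1,\dots,X_n\}$ be an independent sample from a density $f$ on $\mathbb R^d$. A statistic can help to distinguish $f$ from another density $g$ only if its distribution changes when $f$ is replaced by $g$. The total variation distance between the two distributions measures this exactly: it is the largest gap between power and size among tests based on the statistic.

Topological data analysis supplies many such statistics, including persistent Betti numbers and Euler characteristics. In the thermodynamic regime, where the sample is magnified by $n^{1/d}$, they obey laws of large numbers and central limit theorems (Yogeshwaran et al., 2017; Hiraoka et al., 2018; Goel et al., 2019; Krebs and Polonik, 2019). Biscio et al. (2020) and Dłotko et al. (2024) build goodness-of-fit tests on them.

Vishwanath, Fukumizu, Kuriki and Sriperumbudur (2025), henceforth VFKS, call $f$ and $g$ *$\mathcal F$-equivalent* if $f(X)$ and $g(Y)$ have the same law. They show that $\mathcal F$-equivalent densities have the same limiting means and variances, and they construct large $\mathcal F$-equivalent families. Fleckenstein and Hellmer (2024) proved the converse for bounded densities, using the limiting Euler characteristic curve.

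Both results concern limiting constants. VFKS also assert that tests have vanishing power against $\mathcal F$-equivalent alternatives, but this does not follow from equality of those constants. The central limit theorems are centred at the exact means. These can differ by $o(n)$ and still be far apart on the scale $\sqrt n$ of the fluctuations. Weak convergence also gives no control over rejection regions that vary freely with $n$. This leaves the question:

*When does $\mathcal F$-equivalence make every test based on a topological summary powerless?*

### 1.1. Contributions

**(I)** In the plane, for bounded densities with finite Fisher information, $\mathcal F$-equivalence is necessary and sufficient for all summaries to merge in total variation (Theorem 4.1). This is our main result, and it places no restriction on the radii. It rests on an $o(\sqrt n)$ bound for the bias that holds across the percolation threshold (Theorem 4.2).

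**(II)** For Euler characteristics and subcritical Betti numbers, the same criterion holds when $d\le3$. For $4\le d\le7$, exactly one more invariant is visible: the distribution of Fisher information over the levels of the density (Theorem 5.1).

**(III)** For Gaussian densities we find the criterion in every dimension (Theorem 5.2). When $d\ge5$, one Euler characteristic can separate two $\mathcal F$-equivalent Gaussians with probability tending to one.

**(IV)** We remove boundedness from the converse of Fleckenstein and Hellmer for persistent Betti numbers, and show that any single homological degree suffices (Theorem 3.2).

A threshold between dimensions three and four is familiar from nearest-neighbour entropy estimation (Delattre and Fournier, 2017; Berrett et al., 2019), and the scaling behind (II) is the same. Result (I) needs a different argument, because Betti numbers are not local near the percolation threshold. Percolation with a slowly varying parameter was studied on the lattice by Nolin (2008).

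Section 2 fixes notation, and Sections 3–5 state the results. Section 6 contains the proofs, Section 7 lists open questions, and the Appendix proves three supporting lemmas.

## 2. Background

Balls $B(x,r)$ are closed. Except in Theorem 3.2, densities are bounded by a constant $M$. Constants $c,C>0$ may change from line to line and never depend on $n$. For $u\in L^2(\mathbb R^d)$ put
$$\omega(u;r)=\sup_{|h|\le r}\|u(\cdot+h)-u\|_2^2 .$$
A density has *finite Fisher information* if $\sqrt f\in H^1(\mathbb R^d)$. In that case $\omega(\sqrt f;r)\le r^2\|\nabla\sqrt f\|_2^2$.

### 2.1. Betti Numbers and Summaries

For a finite set $\eta\subset\mathbb R^d$, let $U_t=\bigcup_{x\in\eta}B(x,t)$ and $V_t=\mathbb R^d\setminus U_t$. Homology is taken over a fixed field. For $0\le k<d$ and $0<s\le t<\infty$, put
$$\beta_k^{s,t}(\eta)=\operatorname{rank}\big(H_k(U_s)\to H_k(U_t)\big),\qquad \chi^t=\sum_k(-1)^k\beta_k^{t,t}.$$
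By the nerve theorem, these are the persistent Betti numbers and Euler characteristics of the Čech filtration. The letter $F$ denotes any one of them. A *summary* $T$ is a finite vector of them.

Write $D_xF(\eta)=F(\eta\cup\{x\})-F(\eta)$. Each $F$ is invariant under isometries and additive over sets more than $2t$ apart. By Hiraoka et al. (2018, Lemma 2.11),
$$|D_xF(\eta)|\le C\big(1+|\eta\cap B(x,2t)|\big)^d. \tag{2.1}$$
Call $\eta$ *regular* for $T$ if no subset has smallest enclosing radius equal to a radius occurring in $T$. Almost every configuration is regular, and $T$ is constant near a regular configuration.

### 2.2. The Thermodynamic Regime

Put $L=n^{1/d}$, $\rho_n(x)=f(x/L)$ and $T_n(f)=T(L\mathbb X_n)$. Under $\mathbb P_\rho$ and $\mathbb E_\rho$, the set $\eta$ is a Poisson process of intensity $\rho$. Define
$$\Phi(\rho)=\mathbb E_\rho F,\qquad \varphi(\lambda)=\lim_{W\uparrow\mathbb R^d}\frac{\Phi(\lambda 1_W)}{|W|},\qquad \mu_F(f)=\int\varphi(f(x))\,dx,$$
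where $W$ runs over cubes. The limit exists by Hiraoka et al. (2018). For bounded $f$, the law of large numbers (Goel et al., 2019, Theorem 2.1 and Remark 2.4) gives
$$\Phi(\rho_n)/n\to\mu_F(f). \tag{2.2}$$

### 2.3. Continuum Percolation

Let $\lambda_c$ be the critical intensity for unit balls, with $\lambda_c=\infty$ when $d=1$. Put $\lambda_s=\lambda_cs^{-d}$. We use two known facts under $\mathbb P_\lambda$.

**(E)** If $\lambda<\lambda_t$, the component of the origin in $U_t(\eta\cup\{0\})$ has diameter greater than $R$ with probability at most $Ce^{-cR}$ (Penrose, 2003, Section 10.1).

**(C)** Let $d=2$, fix $0<a<b$, and consider circuits around the origin in $\{aR\le|y|\le bR\}$ for large $R$.

- A circuit in $U_s$ exists with probability at least $c$, uniformly over $\lambda\ge\lambda_s$. The probability tends to one if $\lambda>\lambda_s$.
- The same holds for $V_s$, with $\lambda\le\lambda_s$ and $\lambda<\lambda_s$ respectively.
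- If $\lambda<\lambda_s$, the origin lies in an unbounded component of $V_s$ with positive probability.

Fact (C) follows from Ahlberg et al. (2018, Theorems 1.1 and 1.2), monotonicity and the FKG inequality.

A summary is *short-range* if each coordinate is either $\chi^t$, for any $t$, or $\beta_k^{s,t}$ with $M<\lambda_t$.

## 3. Injectivity, $\mathcal F$-equivalence and Indistinguishability

**Definition 3.1** (VFKS). Densities $f$ and $g$ are *$\mathcal F$-equivalent* if $f(X)$ and $g(Y)$ have the same law, where $X\sim f$ and $Y\sim g$.

This relation describes exactly what the limiting means retain. We will see that $|\varphi(\lambda)|\le C\lambda$, so $\mu_F(f)$ is defined for every density.

**Theorem 3.2.** *Let $f,g$ be arbitrary densities on $\mathbb R^d$. Fix $0\le k<d$ and $0<s\le t$. Then $f$ and $g$ are $\mathcal F$-equivalent if and only if $\mu_F(f)=\mu_F(g)$ for all $F=\beta_k^{rs,rt}$, $r>0$.*

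In particular, the $\beta$-equivalence of VFKS coincides with $\mathcal F$-equivalence. Inference calls for a stronger notion.

**Definition 3.3.** Put $\delta_n(T)=d_{TV}(T_n(f),T_n(g))$. We call $f$ and $g$ *indistinguishable by $T$* if $\delta_n(T)\to0$, and *separated by $T$* if $\delta_n(T)\to1$.

In the first case, every sequence of tests based on $T$ has power at most its size plus $o(1)$. The next result reduces the problem to a comparison of means.

**Proposition 3.4.** *Let $f,g$ be bounded. Suppose that $d=2$ or that $T$ is short-range, and put $m_n=|\mathbb ET_n(f)-\mathbb ET_n(g)|/\sqrt n$.*

*(i) Each coordinate $F$ satisfies $\mathbb EF(L\mathbb X_n)=\Phi(\rho_n)+o(\sqrt n)$.*

*(ii) If $\liminf m_n>0$, then $\liminf\delta_n(T)>0$. If $m_n\to\infty$, then $\delta_n(T)\to1$.*

*(iii) If $f,g$ are $\mathcal F$-equivalent and $m_n\to0$, then $\delta_n(T)\to0$.*

## 4. Indistinguishability I: The Plane

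**Theorem 4.1.** *Let $f,g$ be bounded densities on $\mathbb R^2$ with finite Fisher information.*

*(i) If $f$ and $g$ are $\mathcal F$-equivalent, they are indistinguishable by every summary.*

*(ii) Otherwise, for each $k\in\{0,1\}$ and $0<s\le t$, they are separated by $\beta_k^{rs,rt}$ for some $r>0$.*

The main ingredient is the following estimate. The density may cross the critical level, and may equal it on a set of positive area.

**Theorem 4.2.** *Let $f$ be a bounded density on $\mathbb R^2$ with finite Fisher information. For every persistent Betti number or Euler characteristic $F$,*
$$\mathbb EF(\sqrt n\,\mathbb X_n)=n\mu_F(f)+o(\sqrt n).$$

**Example 4.1.** Theorem 4.1 applies to every planar family produced by the group and fibre bundle constructions of VFKS, provided its members are bounded and have finite Fisher information. For instance, no summary distinguishes $N(0,I_2)$ from $N(0,\operatorname{diag}(100,1/100))$. This includes the counts of persistence diagram points in any finite collection of rectangles above the diagonal.

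**Example 4.2.** Some regularity is necessary. The uniform densities on $[0,1]^2$ and $[0,2]\times[0,\frac12]$ are $\mathcal F$-equivalent. Yet $\liminf\delta_n(\chi^t)>0$ for all $t$ outside a discrete set, as shown in Section 6.5.

## 5. Indistinguishability II: General Dimensions

Write $f\approx g$ if $f$ and $g$ are indistinguishable by every short-range summary. When $f$ has finite Fisher information, define a finite measure on $(0,M]$ by
$$\iota_f(A)=4\int_{\{f\in A\}}|\nabla\sqrt f|^2\,dx .$$
For smooth $f$, this is $\mathbb E\big[|\nabla\log f(X)|^2\,1\{f(X)\in A\}\big]$.

**Theorem 5.1.** *Let $f,g$ be bounded densities on $\mathbb R^d$.*

*(i) Let $d\le3$, and suppose that $\omega(\sqrt f;r)$ and $\omega(\sqrt g;r)$ are $o(r^{d/2})$ as $r\to0$. Then $f\approx g$ if and only if $f,g$ are $\mathcal F$-equivalent.*

*(ii) Let $4\le d\le7$, and let $f,g$ have finite Fisher information. If $d\ge5$, suppose also that they are Schwartz functions. Then $f\approx g$ if and only if $f,g$ are $\mathcal F$-equivalent and $\iota_f=\iota_g$.*

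*(iii) The following hold for all $t$ outside a discrete set. If $f,g$ are not $\mathcal F$-equivalent, then $\delta_n(\chi^t)\to1$. If they are $\mathcal F$-equivalent, have finite Fisher information and $\iota_f\ne\iota_g$, then $\liminf\delta_n(\chi^t)>0$ when $d=4$, and $\delta_n(\chi^t)\to1$ when $d\ge5$.*

Finite Fisher information implies the hypothesis of (i). Example 4.2 shows that $o(r^{d/2})$ cannot be replaced by $O(r^{d/2})$.

**Theorem 5.2.** *Let $f,g$ be Gaussian densities on $\mathbb R^d$ with covariances $\Sigma_1,\Sigma_2$. Then $f\approx g$ if and only if*
$$\det\Sigma_1=\det\Sigma_2\quad\text{and}\quad\operatorname{tr}\Sigma_1^{-l}=\operatorname{tr}\Sigma_2^{-l}\ \text{ for all integers }1\le l\le d/4.$$

**Example 5.1.** Gaussians are $\mathcal F$-equivalent exactly when their covariance determinants agree. The total mass of $\iota_f$ is $\operatorname{tr}\Sigma^{-1}$, which exceeds $d$ if $\det\Sigma=1$ and $\Sigma\ne I_d$. So for $d\ge5$, one Euler characteristic separates $N(0,I_d)$ from any such $N(0,\Sigma)$. The assertions of vanishing power in VFKS (Remark 3.6) therefore need restrictions on both dimension and regularity. Theorem 5.2 also shows that Theorem 5.1(ii) fails for every $d\ge8$.

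## 6. Proofs

### 6.1. Proof of Theorem 3.2

Let $F=\beta_k^{s,t}$. We have $\frac{d}{d\lambda}\Phi(\lambda1_W)=\int_W\mathbb E_{\lambda 1_W}D_xF\,dx$. By (2.1), points within $2t$ of $\partial W$ contribute $o(|W|)$, locally uniformly in $\lambda$.

For the other points, $\mathbb ED_xF=F(\{0\})+O(\lambda)$ as $\lambda\to0$. Also, $D_xF=0$ when $B(x,t)\subset U_s$, and this inclusion fails with probability at most $Ce^{-c\lambda}$. Hence $|\mathbb ED_xF|\le Ce^{-c\lambda}$. It follows that $\varphi$ is continuous and bounded, with $\varphi(\lambda)=F(\{0\})\lambda+O(\lambda^2)$.

Next, $\varphi(\lambda)>0$ for $\lambda>0$. Indeed, some regular configuration has $F\ge1$. For $k=0$ take a point, and for $k\ge1$ take a slightly perturbed fine net of a $k$-sphere of radius $2t$. Isolated approximate copies of it occur with positive density, and $F$ is nonnegative and additive.

Put $\gamma(\lambda)=\varphi(\lambda)/\lambda$. By scaling, the limiting mean of $\beta_k^{rs,rt}$ is $\mathbb E\gamma(r^df(X))$. This gives the forward implication.

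For the converse we use the standard Fourier argument for deconvolution. Let $\psi(x)=\gamma(e^x)-\gamma(2e^x)$, so that $|\psi(x)|\le Ce^{-|x|}$. We have $\psi\not\equiv0$, since otherwise $\gamma(\lambda)=\gamma(2^j\lambda)\to0$. Let $\nu$ be the difference of the laws of $\log f(X)$ and $\log g(Y)$. Equality of the limiting means gives $\int\psi(x+y)\,\nu(dy)=0$ for all $x$, so $\hat\psi(\theta)\hat\nu(-\theta)=0$.

The function $\hat\psi$ is analytic in a strip, so its real zeros are isolated. Since $\hat\nu$ is continuous, it vanishes everywhere, and $\nu=0$. ∎

### 6.2. Proof of Proposition 3.4

Fix a coordinate $F$, and let $X\sim f$ be independent of the sample. By (2.1), $D_{LX}F(L\mathbb X_m)$ has $L^4$ norm at most $C(1+m/n)^d$.

At a Lebesgue point $x$ of $f$, the process $L(\mathbb X_m-x)\cap B(0,R)$ converges in total variation to a Poisson process of intensity $f(x)$ whenever $m/n\to1$. Lemma A.2 and dominated convergence therefore give
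$$\lim_{R\to\infty}\limsup_{n\to\infty}\sup_{|m-n|\le n^{2/3}}\mathbb P\Big(D_{LX}F(L\mathbb X_m)\ne D_{LX}F\big(L\mathbb X_m\cap B(LX,R)\big)\Big)=0. \tag{6.1}$$

*Part (i).* We de-Poissonize as in Penrose and Yukich (2001). Put $b(m)=\mathbb EF(L\mathbb X_m)$. By the preceding facts, $b(m+1)-b(m)$ converges to a constant $\alpha$, uniformly over $|m-n|\le n^{2/3}$. If $N_n$ is Poisson with mean $n$, then
$$\Phi(\rho_n)-b(n)=\mathbb E\big[b(N_n)-b(n)-\alpha(N_n-n)\big].$$
The event $|N_n-n|>n^{2/3}$ contributes $o(1)$. Its complement contributes $o(\mathbb E|N_n-n|)=o(\sqrt n)$.

*Part (ii).* By the Efron–Stein inequality, all coordinates have variance at most $Cn$. Suppose two real random variables have variances at most $\sigma^2$, means differing by $a$, and total variation distance $p$. A maximal coupling and the Cauchy–Schwarz inequality give $|a|\le|a|p+2\sigma\sqrt p$. Both claims follow.

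*Part (iii).* We construct a close coupling and then smooth it.

**Step 1: the coupling.** Fix $\varepsilon>0$. We have $|\{f>y\}|=\mathbb E[1\{f(X)>y\}/f(X)]$, so $f$ and $g$ have the same decreasing rearrangement. Approximate both within $\varepsilon$ in $L^1$ by nonnegative step functions on a common finite family of grid cubes.

Rearrangement is an $L^1$ contraction. Sorting the cubes therefore gives a bijection $\tau$ of $\mathbb R^d$, which permutes grid cubes by translations, such that $\|f-g\circ\tau\|_1\le4\varepsilon$. Take independent pairs $(X_i,X_i')$ with marginal densities $f$ and $g\circ\tau$ and with $\mathbb P(X_i\ne X_i')\le2\varepsilon$. Then $Y_i=\tau(X_i')$ has density $g$. By Efron–Stein,
$$\frac1n\operatorname{Var}\big(F(L\mathbb X_n)-F(L\mathbb Y_n)\big)\le\mathbb E\big(D_{LX_n}F(L\mathbb X_{n-1})-D_{LY_n}F(L\mathbb Y_{n-1})\big)^2 .$$

The two add-one costs agree unless one of the following occurs.

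- One of them differs from its version computed in the ball of radius $R$. This is controlled by (6.1).
- $X_n\ne X_n'$, or $X_n$ is within $R/L$ of a grid face. This has probability at most $2\varepsilon+o(1)$.
- For some $i<n$ with $X_i\ne X_i'$, one of these two points is within $R/L$ of $X_n$. This has probability at most $CR^d\varepsilon$.

Choose $R$ large and then $\varepsilon$ small, and use the fourth moment bound. Since $m_n\to0$, we obtain couplings with
$$\mathbb E|T_n(f)-T_n(g)|=o(\sqrt n). \tag{6.2}$$

**Step 2: small shifts.** Let $\Gamma$ be the set of differences $T(A)-T(A')$, where $A,A'$ are regular and $|A|=|A'|$. Unions of distant translates show that $\Gamma$ is a subgroup of the integer lattice. Almost surely, $T_n(f)$ and $T_n(g)$ lie in one fixed coset of $\Gamma$. We claim that for each $e\in\Gamma$,
$$d_{TV}\big(T_n(f),T_n(f)+e\big)\le C_en^{-1/2}. \tag{6.3}$$
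The proof extracts independent local choices, as in Penrose and Peres (2011).

Write $e=T(A)-T(A')$, with $A,A'$ disjoint and of cardinality $q\ge1$. Surround their $2q$ points by small disjoint balls, so that moving points within these balls changes neither $T(A)$ nor $T(A')$. Enclose the balls in a cube whose boundary is further from them than twice the largest radius in $T$. Tile $\mathbb R^d$ by translates of this cube, each carrying its $2q$ balls.

Choose $c_0>0$ such that $E=\{f\ge c_0\}$ has positive measure. Call a tile *good* if $LE$ fills at least half of each of its balls. By Lebesgue's density theorem, there are at least $cn$ good tiles for large $n$. Call a good tile *active* if it contains exactly $q$ points of $L\mathbb X_n$, one in each ball of $A$ or one in each ball of $A'$.

A given sample point falls in a given ball of a good tile with probability between $c/n$ and $C/n$. It falls in the tile with probability at most $C/n$. So the number $\Xi$ of active tiles has mean at least $cn$. Moving one point changes $\Xi$ by at most two, so $\operatorname{Var}\Xi\le Cn$ and $\mathbb P(\Xi<cn/2)\le C/n$.

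Condition on the set of active tiles, the indices of the points in each, and the positions of all other points. The active tiles are then independently of type $A$ or $A'$, with probabilities in $[c,1-c]$. By additivity, $T_n(f)$ is a constant plus $e$ times the number of tiles of type $A$. This Bernoulli sum is unimodal, with largest atom at most $C\Xi^{-1/2}$. That proves (6.3).

**Step 3: smoothing.** This step is in the spirit of Röllin and Ross (2015). Choose a basis to identify the coset with $\mathbb Z^r$. If $r=0$ there is nothing to prove. Otherwise let $Z$ be independent and uniform on $\{0,\dots,K-1\}^r$.

By (6.3), adding $Z$ changes the law of either statistic by at most $CK/\sqrt n$. Also $d_{TV}(Z,Z+z)\le|z|_1/K$. Hence (6.2) gives
$$\delta_n(T)\le CK/\sqrt n+o(\sqrt n)/K .$$
Take $K=\lceil\varepsilon\sqrt n\rceil$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

### 6.3. Proof of Theorem 4.2

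Here $L=\sqrt n$. Put $u=\sqrt f$ and $u_n=\sqrt{\rho_n}$. In the plane, $\|\nabla u_n\|_2=\|\nabla u\|_2$. By Proposition 3.4(i), it suffices to estimate $\Phi(\rho_n)$. We sort topological features by diameter and treat separately those below, near and above the scale $\sqrt L$.

**Step 1: decomposition.** It is enough to consider $F=\beta_0^{t,t}$, for which we set $s=t$, and $F=\beta_1^{s,t}$. The first counts the components of $U_s$. By Alexander duality, the second counts the bounded components of $V_s$ that meet $V_t$. Call the counted components *regions*. The *anchor* of a region is the lexicographically least point of its closure.

Let $N(x,R)$ be the largest number of disjoint arcs of $\partial U_s$ joining the circles of radii $R$ and $2R$ about $x$. Almost surely, distinct regions have disjoint outer boundary curves. Each such curve contains the anchor and has the diameter of its region. Thus
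$$\#\{\text{regions anchored in }B(x,R)\text{ with diameter}>4R\}\le N(x,R). \tag{6.4}$$

Let $R_j=2^jR_0$, with $R_0$ as in Lemma A.3. Let $\pi R_j^2G_j(\eta)$ be the number of regions anchored in $B(0,R_j)$ with diameter in $(4R_j,8R_j]$. For $j=0$, use $[0,8R_0]$ instead. Then $G_j$ depends only on $\eta\cap B(0,10R_j)$, and
$$F(\eta)=\sum_j\int G_j(\eta-x)\,dx.$$
Put $\tilde\varphi(\lambda)=\sum_j\mathbb E_\lambda G_j$ and $\Delta_j=\Delta(G_j,u_n)$, in the notation of Lemma A.1. Then
$$\Phi(\rho_n)-n\int\tilde\varphi(f)=\sum_j\Delta_j. \tag{6.5}$$
Step 4 shows in particular that $\int\tilde\varphi(f)<\infty$. We prove that (6.5) is $o(L)$. Then (2.2) identifies $\int\tilde\varphi(f)$ with $\mu_F(f)$.

**Step 2: small scales.** We claim that
$$|\Delta_j|\le CR_j^2. \tag{6.6}$$
For $j=0$ this follows directly from Lemma A.1. Let $j\ge1$ and $R=R_j$.

Inserting a point $y$ affects only components whose closure meets $B(y,t)$. Since $m$ circles cut a disc into $O(1+m^2)$ pieces, there are at most $C(1+|\eta\cap B(y,3t)|)^2$ of these. Hence $\mathbb E_\rho|D_yG_j|\le CR^{-2}$ whenever $\rho\le M$. Together with (6.4) and Lemma A.3(b), this gives, for $0\le v\le\sqrt M$,
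$$\Lambda(v)\le CR^{-2}\big(1+J(v)\big)^{1/2},\qquad J(v)=R^2\int_{B(0,3R)}|\nabla v|^2 .$$

For every constant $a\in[0,\sqrt M]$, we deduce
$$|\operatorname{Rem}(v,a)|\le CR^{-2}\big(\|v-a\|^2+J(v)\big).$$
If $J(v)\le1$, this is Taylor's theorem, because $J\le1$ along the whole segment from $a$ to $v$. If $J(v)>1$, it follows from $|\operatorname{Rem}(v,a)|\le\Lambda(v)+\Lambda(a)(1+\|v-a\|)$.

Now $\omega(u_n;20R)\le CR^2$ and $\int J(u_n(x+\cdot))\,dx\le CR^4$. Substituting in (A.1) gives (6.6). Hence, for fixed $\varepsilon>0$ and large $n$,
$$\sum_{R_j\le\varepsilon\sqrt L}|\Delta_j|\le C\varepsilon^2L. \tag{6.7}$$

**Step 3: scales of order $\sqrt L$.** Let $R=R(n)$ with $R/\sqrt L$ bounded away from $0$ and $\infty$. Let $\tilde N$ be any function of $\eta\cap B(0,10R)$ with $0\le\tilde N\le N(0,R)$ almost surely. We claim that
$$\int e_n(\xi)\,d\xi\to0,\qquad\text{where } e_n(\xi)=\big|\mathbb E_{f(\xi+\cdot/L)}\tilde N-\mathbb E_{f(\xi)}\tilde N\big|. \tag{6.8}$$

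By Lemma A.3(b), $e_n(\xi)$ is at most a constant times the sum of $f(\xi)$ and the average of $f+|\nabla u|^2$ over $B(\xi,3R/L)$. These bounds converge in $L^1$ and almost everywhere. So it suffices to show that $e_n\to0$ almost everywhere.

A function in $H^1(\mathbb R^2)$ is differentiable in the $L^2$ sense at almost every point (Evans and Gariepy, 1992, Section 6.1). At such a point $\xi$,
$$H_n:=\int_{B(0,10R)}\big(u(\xi+y/L)-u(\xi)\big)^2dy\le CR^4L^{-2}\big(|\nabla u(\xi)|^2+o(1)\big).$$

Suppose first that $f(\xi)\notin\{0,\lambda_s\}$. Then $\mathbb E_{f(\xi)}N(0,R)^2\to0$ by Lemma A.3(a). Since $H_n$ is bounded, (A.4) shows that both expectations in $e_n(\xi)$ tend to zero.

On the level sets $\{f=0\}$ and $\{f=\lambda_s\}$, we have $\nabla u=0$ almost everywhere, so $H_n\to0$. The two Poisson laws on $B(0,10R)$ have Hellinger affinity $e^{-H_n/2}$, so they merge in total variation. At Lebesgue points of $|\nabla u|^2$, Lemma A.3(b) bounds the second moment of $\tilde N$ under both laws. Hence $e_n(\xi)\to0$ again, which proves (6.8).

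Fix $K>\varepsilon$ and apply (6.8) with $\tilde N=\pi R_j^2G_j$. We have $|\Delta_j|\le L^2(\pi R_j^2)^{-1}\int e_n$, and the sum below has boundedly many terms. Thus
$$\sum_{\varepsilon\sqrt L<R_j\le K\sqrt L}|\Delta_j|=o(L). \tag{6.9}$$

**Step 4: large scales.** Let $R=R_i$ be the first scale exceeding $K\sqrt L$. By stationarity, $\sum_{j\ge i}\mathbb E_\lambda G_j$ is the intensity of anchors of bounded regions with diameter greater than $4R$. For $\lambda\le M$, (6.4) and Lemma A.3(b) bound this by
$$\frac{\mathbb E_\lambda N(0,R)}{\pi R^2}\le\frac{C\lambda}{R^2}.$$
For the inhomogeneous process, use (6.4) and then (6.8) with $\tilde N=N(0,R)$. The expected number of such regions is at most
$$\frac{L^2}{\pi R^2}\int\mathbb E_{f(\xi+\cdot/L)}N(0,R)\,d\xi\le\frac{L}{K^2}\big(C+o(1)\big),$$
where $C$ does not depend on $K$. Therefore $\big|\sum_{j\ge i}\Delta_j\big|\le CL/K^2+o(L)$.

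With (6.7) and (6.9), this gives $\limsup L^{-1}\big|\sum_j\Delta_j\big|\le C(\varepsilon^2+K^{-2})$. Let $\varepsilon\to0$ and $K\to\infty$. ∎

### 6.4. Proof of Theorem 4.1

If $f,g$ are $\mathcal F$-equivalent, then $\mu_F(f)=\mu_F(g)$ for every $F$. Theorem 4.2 gives $m_n\to0$, and Proposition 3.4(iii) applies.

Otherwise, Theorem 3.2 provides an $r$ for which the limiting means of $\beta_k^{rs,rt}$ differ. Then $m_n\to\infty$, and Proposition 3.4(ii) applies. ∎

### 6.5. Proof of Theorem 5.1

**Step 1: local representation.** We write each short-range $F$ as $\sum_j\int G_j(\eta-x)\,dx$, where $G_j$ depends on $\eta\cap B(0,2R_j)$. Here $R_j=2^jR_0$ and $R_0>\sqrt d+2t$.

For $\chi^t$, only $G_0$ is needed. It is the signed count of Čech simplices whose lexicographically first vertex lies in $[0,1)^d$.

For $\beta_k^{s,t}$, split $\eta$ into clusters according to the components of $U_t$. Let $G_j$ be the sum of $F$ over the clusters with first point in $[0,1)^d$ and diameter in $(R_{j-1},R_j]$. For $j=0$, use $[0,R_0]$.

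If $G_j$ is nonzero after $l$ points are inserted, then $\eta\cap B(0,2R_j)$ has a cluster of diameter at least $c_lR_j-C$. By (E) and monotonicity, in both cases
$$\mathbb E_\rho\, G_j(\eta\cup\{y_1,\dots,y_l\})^2\le C_le^{-c_lR_j}, \tag{6.10}$$
uniformly over $\rho\le M$ and the inserted points.

Apply Lemma A.1 to each $G_j$ and sum, using (2.2) to identify the main term as in (6.5). Since $\omega(\sqrt{\rho_n};r)=n\,\omega(\sqrt f;r/L)\le n\lceil r\rceil^2\omega(\sqrt f;1/L)$, we obtain
$$|\Phi(\rho_n)-n\mu_F(f)|\le Cn\,\omega(\sqrt f;1/L). \tag{6.11}$$

If $f$ has finite Fisher information, we may also sum the limits (A.2). The left side of (6.11) is unchanged when $f$ is rotated, so the resulting quadratic form can be averaged over rotations. This gives a bounded function $q_F$, independent of $f$, such that
$$\Phi(\rho_n)=n\mu_F(f)+n^{1-2/d}\Big(\int q_F\,d\iota_f+o(1)\Big). \tag{6.12}$$
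By Proposition 3.4, (6.11) proves sufficiency in (i), and (6.12) proves it in (ii) for $d=4$.

**Step 2: smooth densities.** For a Schwartz function $0\le w\le M$ and a $d\times d$ matrix $A$, put
$$H_w(A)=\sum_j\int\mathbb E_{w(\xi+A\,\cdot)}G_j\,d\xi .$$
A derivative of order $l\ge1$ in $A$ of the integrand is a finite sum of integrals over $z_1,\dots,z_i\in B(0,2R_j)$, with $1\le i\le l$. Each involves $\mathbb ED_{z_1}\cdots D_{z_i}G_j$, a polynomial in $z$, and derivatives of $w$ at the points $\xi+Az_1,\dots,\xi+Az_i$. These derivatives are bounded and integrable in $\xi$. By (6.10), $H_w$ is therefore smooth.

For invertible $A$, we have $H_w(A)=|\det A|\,\Phi(w(A\,\cdot))$. Hence $H_w(AO)=H_w(A)$ for orthogonal $O$, and in particular $H_w$ is even. It follows that
$$\Phi(\rho_n)=nH_f(I_d/L)=n\big(a_0+a_2L^{-2}+O(L^{-4})\big).$$
By (6.12), $a_0=\mu_F(f)$ and $a_2=\int q_F\,d\iota_f$. Since $nL^{-4}=o(\sqrt n)$ for $d\le7$, sufficiency in (ii) follows.

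**Step 3: the Euler characteristic.** Let $h_j^t(x_1,\dots,x_j)$ indicate that the balls $B(x_i,t)$ have a common point. The Mecke formula gives
$$\mathbb E_\rho\chi^t=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\int h_j^t(x)\prod_{i=1}^j\rho(x_i)\,dx. \tag{6.13}$$
Write $y=(0,y_2,\dots,y_j)$. Letting $n\to\infty$ in (6.13),
$$\mu_{\chi^t}(f)=\sum_{j\ge1}(-1)^{j-1}b_j\,t^{d(j-1)}\int f^j,\qquad b_j=\frac1{j!}\int h_j^1(y)\,dy>0. \tag{6.14}$$

Put $P_j(a_1,\dots,a_j)=\frac1j\sum_ia_i^{2j}-\prod_ia_i^2$ and $u_n=\sqrt{\rho_n}$. By symmetry,
$$\mathbb E_{\rho_n}\chi^t-n\mu_{\chi^t}(f)=\sum_{j\ge2}\frac{(-1)^j}{j!}\int h_j^t(x)\,P_j\big(u_n(x_1),\dots,u_n(x_j)\big)\,dx .$$
The polynomial $P_j$ and its gradient vanish on the diagonal. Its quadratic part at $(a,\dots,a)$, in the increments $z_i$, is $2ja^{2j-2}\sum_i(z_i-\bar z)^2$. Its second derivatives are bounded by $C^j$ on $[0,\sqrt M]^j$.

Substitute $x_i=L\xi+ty_i$. When the Fisher information is finite, difference quotients of $\sqrt f$ converge in $L^2$. After averaging over rotations of $y$, we obtain
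$$\int q_{\chi^t}\,d\iota_f=\sum_{j\ge2}(-1)^jc_j\,t^{d(j-1)+2}\int\lambda^{j-1}\,\iota_f(d\lambda), \tag{6.15}$$
where
$$c_j=\frac{j}{2d\,j!}\int h_j^1(y)\sum_i|y_i-\bar y|^2\,dy>0 .$$

The series (6.14) and (6.15) are entire in $t$, and compactly supported measures are determined by their moments. So the series (6.14) for $f$ and $g$ agree only on a discrete set, unless $f,g$ are $\mathcal F$-equivalent. Likewise the series (6.15) agree only on a discrete set, unless $\iota_f=\iota_g$. Proposition 3.4(i)–(ii) now gives (iii), and with it necessity in (i) and (ii). ∎

*Verification of Example 4.2.* Let $w_1(y),w_2(y)$ be the coordinate widths of $y$. For a large rectangle with sides $La$ and $Lb$, the integral in (6.13) equals
$$t^{2j-2}\int h_j^1(y)\,\big(La-tw_1(y)\big)\big(Lb-tw_2(y)\big)\,dy .$$
The two Poisson means therefore differ by
$$\frac{\sqrt n}2\sum_{j\ge2}\frac{(-1)^j}{j!}\,t^{2j-1}\int h_j^1(y)\,w_1(y)\,dy .$$
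The series is a nonzero entire function of $t$, so Proposition 3.4 applies.

### 6.6. Proof of Theorem 5.2

By Theorem 5.1(iii), the determinants must agree, so assume they do. After translation, $f=w(\Sigma_1^{-1/2}\,\cdot)$ and $g=w(\Sigma_2^{-1/2}\,\cdot)$ for one radial Gaussian function $w$. The Poisson mean for covariance $\Sigma$ is
$$n(\det\Sigma)^{1/2}H_w(\Sigma^{-1/2}/L).$$

Since $w$ is radial, $H_w$ is invariant under orthogonal multiplication on both sides. Its Taylor terms of odd degree vanish. The term of degree $2l$ is a symmetric polynomial of degree $l$ in the squared singular values of $A$. It is thus a polynomial in $\operatorname{tr}(A^\top A)^i$, $i\le l$. Terms with $l>d/4$, and the Taylor remainder, contribute $o(\sqrt n)$. Proposition 3.4 now proves sufficiency.

Conversely, let $l\le d/4$ be the first index at which the traces differ, and take $F=\chi^t$. By (6.13), the Taylor term of degree $2l$ is an entire series in $t$. Its lowest coefficient comes from $j=2$. Since $w*w$ is a radial Gaussian, this coefficient is a nonzero multiple of $\int_{|y|\le2}|Ay|^{2l}dy$, and hence of $\mathbb E|AZ|^{2l}$ for standard normal $Z$.

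The $i$th cumulant of $|AZ|^2$ is $2^{i-1}(i-1)!\operatorname{tr}(A^\top A)^i$. So this moment differs for the two covariances. For small $t$, the means then differ by at least $cn^{1-2l/d}\ge c\sqrt n$, and Proposition 3.4(ii) applies. ∎

## 7. Discussion

For regular planar densities, $\mathcal F$-equivalence is the exact obstruction to inference from finitely many persistent Betti numbers. From dimension four onwards it still describes the limiting means, but the summaries carry further information in their bias.

Two questions remain open. First, our results for Betti numbers in dimensions $d\ge3$ require subcritical radii. The proof of Theorem 4.2 bounds the number of interfaces crossing an annulus uniformly in the intensity, and that argument is planar. Second, our summaries have a fixed finite number of coordinates. We make no claim about the entire persistence diagram observed with exact real coordinates.

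## Appendix A. Supplementary Results

Let $B=B(0,R)$. Let $G$ depend only on $\eta\cap B$, with $G(\varnothing)=0$ and $|G(\eta)|\le C^{|\eta\cap B|}$. For $v\in L^2(B)$ put $\Psi(v)=\mathbb E_{v^2}G$, identifying numbers with constant functions. Expanding according to the number of points shows that $\Psi$ is smooth on $L^2(B)$. The Poisson perturbation formula (Last and Penrose, 2018, Chapter 19) gives
$$\Psi'(v)[h]=2\int\mathbb E_{v^2}[D_yG]\,(vh)(y)\,dy,$$
$$\Psi''(v)[h,k]=2\int\mathbb E_{v^2}[D_yG]\,(hk)(y)\,dy+4\iint\mathbb E_{v^2}[D_yD_zG]\,(vh)(y)\,(vk)(z)\,dy\,dz .$$
The Fock space identity (Last and Penrose, 2018, Chapter 18) states that
$$\operatorname{Var}_\rho G=\sum_{i\ge1}\frac1{i!}\int\big(\mathbb E_\rho D_{y_1}\cdots D_{y_i}G\big)^2\,\rho(y_1)\cdots\rho(y_i)\,dy .$$
By Cauchy–Schwarz, each of $|\Psi(v)|$, $\|\Psi'(v)\|$ and $\|\Psi''(v)\|$ is therefore at most
$$\Lambda(v):=2\operatorname*{ess\,sup}_y|\mathbb E_{v^2}D_yG|+6\,(\mathbb E_{v^2}G^2)^{1/2}.$$
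Let $\Lambda_*$ be the supremum of $\Lambda(v)$ over $0\le v\le\sqrt M$, and let $\Lambda_0$ be the supremum over constants in this range. Finally, put
$$\operatorname{Rem}(v,a)=\Psi(v)-\Psi(a)-\Psi'(a)[v-a],\qquad\Delta(G,u)=\int\big[\Psi(u(x+\cdot))-\Psi(u(x))\big]\,dx .$$

**Lemma A.1.** *Let $u\in L^2(\mathbb R^d)$ with $0\le u\le\sqrt M$. Then*
$$|\Delta(G,u)|\le\frac1{|B|}\int_B\int\big|\operatorname{Rem}\big(u(x+\cdot),u(x+w)\big)\big|\,dx\,dw+C_d\Lambda_0R^d\,\omega(u;2R). \tag{A.1}$$
*In particular, $|\Delta(G,u)|\le C_d\Lambda_*R^d\omega(u;2R)$. Moreover, there are quadratic forms $Q_G(a)$ on $\mathbb R^d$, of norm at most $C_d\Lambda_*R^{d+2}$, such that whenever also $u\in H^1$,*
$$L^{2-d}\Delta\big(G,u(\cdot/L)\big)\to\int Q_G(u)[\nabla u]\,dx\qquad(L\to\infty). \tag{A.2}$$

*Proof.* On the relevant range, $|\Psi(v)|\le C\|v\|^2$ and $\|\Psi'(a)\|\le Ca$. So all integrals below converge absolutely.

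Expand $\Psi(u(x+\cdot))$ about the constant $u(x+w)$, integrate in $x$, and average over $w\in B$. The constant terms cancel, leaving the averaged remainder and a linear term. After a change of variables, the linear term is
$$\int_{2B}\int k(h,u(x))\,\big(u(x+h)-u(x)\big)\,dx\,dh,\qquad k(h,a)=\frac{\Psi'(a)[1_{B\cap(B+h)}]}{|B|}.$$
Here $|\partial_ak|\le\Lambda_0$.

Let $K(h,a)=\int_0^ak(h,b)\,db$. By translation invariance, $\int[K(h,u(x+h))-K(h,u(x))]\,dx=0$. Apply Taylor's formula to $K$, with $\delta=u(x+h)-u(x)$. The linear term then equals
$$-\int_{2B}\int\delta^2\int_0^1(1-\theta)\,\partial_ak\big(h,u(x)+\theta\delta\big)\,d\theta\,dx\,dh. \tag{A.3}$$
This proves (A.1). The second bound follows from $|\operatorname{Rem}(v,a)|\le\frac12\Lambda_*\|v-a\|^2$.

For (A.2), write the remainder in integral form, and substitute $x=L\xi$ there and in (A.3). Difference quotients of $u$ converge in $L^2$, and $\Psi''$ is bounded and continuous. We obtain (A.2) with
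$$Q_G(a)[p]=\frac1{2|B|}\int_B\Psi''(a)[\ell_w,\ell_w]\,dw-\frac12\int_{2B}\partial_ak(h,a)\,(p\cdot h)^2\,dh,$$
where $\ell_w(z)=p\cdot(z-w)$. ∎

The next lemma is strong stabilization in the sense of Penrose and Yukich (2001); see also Krebs and Polonik (2019). We give a direct proof in the cases needed.

**Lemma A.2.** *Suppose that $d=2$ or that $F$ is short-range. There are events $S_R$, determined by $\eta\cap B(0,R)$, on which $D_0F(\eta)=D_0F(\eta\cap B(0,R))$ for finite $\eta$. They satisfy $\mathbb P_\lambda(S_R)\to1$ for every $\lambda\in(0,M]$.*

*Proof.* The cost $D_0\chi^t$ depends only on $\eta\cap B(0,2t)$. For subcritical Betti numbers, require the cluster of the inserted origin to lie in $B(0,R-2t)$, and use (E).

In the plane, take $F$ as in Section 6.3. Let $S_R$ be the event that $B(0,R-2t)$ contains a circuit surrounding $B(0,2t)$ of one of two kinds:

- a circuit in $U_s$;
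- a circuit in $V_s$ that is joined, by a path inside it and in $V_s\setminus B(0,t)$, to a point of $V_t$.

Every component that does not contain the circuit lies on one side of it. Those outside are unaffected by inserting the origin. Those inside are determined by $\eta\cap B(0,R)$. The component containing the circuit is counted after the insertion exactly when it was counted before. So $D_0F$ is determined locally.

If $\lambda\ge\lambda_s$, then (C), applied to well-separated annuli, gives a circuit of the first kind almost surely.

Let $\lambda<\lambda_s$. By (C), the FKG inequality and ergodicity, infinitely many points of $\mathbb Z^2\cap V_t$ lie in unbounded components of $V_s$. Removing $B(0,t)$ cuts off only finitely many bounded pieces. So one of these points is joined to infinity in $V_s\setminus B(0,t)$. By (C), some vacant circuit surrounds both this point and $B(0,2t)$. That circuit is of the second kind. ∎

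For the last lemma, let $d=2$ and let $N(x,R)$ be as in Section 6.3. On a bounded set, the likelihood ratio of $\mathbb P_{v^2}$ to $\mathbb P_{a^2}$ has second moment $\exp\int(v^2-a^2)^2/a^2$. So for $Y\ge0$ depending only on that set, $0\le v\le\sqrt M$ and $0<a\le\sqrt M$,
$$\mathbb E_{v^2}Y\le\exp\big(2M\|v-a\|^2/a^2\big)\,(\mathbb E_{a^2}Y^2)^{1/2}. \tag{A.4}$$

**Lemma A.3.** *There is $R_0\ge100t$ such that $N=N(x,R)$ has the following properties for $R\ge R_0$.*

*(a) $\mathbb E_\lambda N^4\le C$ for all $\lambda\ge0$. If $\lambda\ne\lambda_s$, then $\mathbb E_\lambda N^4\to0$ as $R\to\infty$.*

*(b) If $v\in H^1(B(x,3R))$ and $0\le v\le\sqrt M$, then $\mathbb E_{v^2}N^2\le C(m+J)$, where*
$$m=R^{-2}\int_{B(x,3R)}v^2,\qquad J=R^2\int_{B(x,3R)}|\nabla v|^2 .$$

*Proof.* Join each circular arc of $\partial U_s$ to the centre of its disc. The resulting sectors lie in the corresponding Voronoi cells, so their interiors are disjoint. Comparing areas shows that $\partial U_s$ has length at most $2\pi(r+s)^2/s$ in any disc of radius $r$. Consequently $N\le CR$. Also, among disjoint crossing arcs, at most a fixed number $K_0$ meet any disc of radius $5s$.

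*(a)* Trim the crossing arcs to lie in the annulus, and order them cyclically. Two points of the annulus within distance $3s$ are joined inside it by a path of length at most $5s$. A path between two arcs meets all the intervening arcs on one side. Hence arcs at least $K_0$ apart in cyclic order are more than $3s$ apart. So $N\ge K_0k$ yields $k$ crossing arcs at mutual distances greater than $3s$.

Let $p_o$ and $p_v$ be the probabilities that $U_s$ and $V_s$, respectively, cross the annulus with radii $4R/3$ and $5R/3$. Tile the plane by squares of side $\delta$, and record which are nonempty. Consider two events.

- $O_\delta$: some crossing has each of its points within distance $s$ of the whole of a nonempty square.
- $O_\delta'$: some crossing stays further than $s$ from all nonempty squares.

The first is increasing, with probability at most $p_o$. The second is decreasing, with probability at most $p_v$.

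Almost surely the circles are in general position, so the $k$ arcs can be pushed slightly into the open discs, or into $V_s$. For all small $\delta$, each event then occurs $k$ times on disjoint sets of squares, lying within $3s/2$ of the respective arcs. The inequality of van den Berg and Kesten (1985) and Fatou's lemma give
$$\mathbb P_\lambda(N\ge K_0k)\le\min(p_o,p_v)^k .$$
By (C), the minimum is at most $1-c$ for large $R$, uniformly in $\lambda$. It tends to zero if $\lambda\ne\lambda_s$. This proves (a).

*(b)* Suppose first that $J\le1$. Let $a$ be the mean of $v$ on $B(x,3R)$. Poincaré's inequality gives $\|v-a\|^2\le C$. Fix $a_0>0$ with $a_0^2<\min(M,\lambda_s)$.

If $a\ge a_0$, then (A.4) and (a) give $\mathbb E_{v^2}N^2\le C$. This is at most $C'm$, since $m\ge9\pi a_0^2$.

If $a<a_0$, then $\|\max(v,a_0)-a_0\|\le\|v-a\|\le C$. When $N>0$, some point of $\eta\cap B(x,2R)$ is joined in $U_s$ to distance $R/4$. For a given inserted point, this connection is an increasing event. By monotonicity, (A.4) and (E), its probability is at most $Ce^{-cR}$. The Mecke formula and $N\le CR$ give
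$$\mathbb E_{v^2}N^2\le CR^2e^{-cR}\int_{B(x,2R)}v^2\le Cm .$$

Now suppose that $J>1$, and put $k=\lceil4\sqrt J\rceil$. If $R/k<R_0$, then $N\le CR\le Ck$, and we are done. Otherwise, cover the circle of radius $3R/2$ about $x$ by $O(k)$ discs $B(x_i,R/k)$ centred on it. Every crossing arc meets one of these discs and leaves its double, so
$$N\le\sum_iN(x_i,R/k).$$
For each term, the quantity corresponding to $J$ is at most $J/k^2\le1$. By the first case, each term has bounded second moment. Hence $\mathbb E_{v^2}N^2\le Ck^2\le CJ$. ∎
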